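# Minimax Estimation of Conditional Extremiles in Reproducing Kernel Hilbert Spaces without Density Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Conditional extremiles measure tail risk through a weighted average of conditional quantiles. We study their estimation in the reproducing kernel Hilbert space (RKHS) of a bounded kernel. We assume that the quantile curves lie in the RKHS, with norms growing in the tails at most like a power $\gamma<1$, and that the extremile satisfies a source condition of order $r>1/2$. Given the constants in these assumptions, we construct an estimator with a non-asymptotic error bound at every level $\tau\in[1/2,1)$. It needs no conditional density, finite variance or eigenvalue decay condition. If the source class contains a function bounded below by a positive constant, the bound is minimax optimal up to constants in both the RKHS and $L^2$ norms, uniformly in the level and the sample size. Under a uniform tail condition, we also bound the error of extrapolation to extreme levels.

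*Key words and phrases:* Extreme value theory, heavy tails, minimax rate, online quantile regression, spectral risk measure.

## 1. Introduction

The capital held against a rare loss should reflect both its probability and its size. Extremiles, introduced by Daouia et al. (2019), account for both. At suitable levels, an extremile is the expected maximum of several independent copies of the loss. Upper extremiles also belong to the coherent spectral risk measures of Acerbi (2002).

Losses usually come with covariates. Daouia et al. (2022) estimated conditional extremiles by local linear smoothing and obtained pointwise limit laws. Chen and Wang (2025) proposed a weighted kernel ridge estimator. Their Theorem 1 bounds its RKHS error at intermediate levels, and their Theorem 2 carries this bound to extreme levels. As Section 6.1 explains, the stated bound does not tend to zero, and no lower bound accompanies it. For expected shortfall, Yu et al. (2025, 2026) analysed two-step estimators based on kernels and neural networks. Escanciano and Gazzei (2026) studied debiased inference for functionals of conditional distributions.

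This paper determines the minimax rate of the RKHS extremile problem. The model consists of a bounded kernel, a source condition of order $r>1/2$ on the extremile, and a power bound of order $\gamma<1$ on the RKHS norms of the quantile curves. The constants of the model are taken as known.

- Theorem 1 gives an error bound in terms of the kernel eigenvalues and an effective sample size of order $n(1-\tau)$. The response may be discrete and may have infinite variance.
- Theorem 2 gives a matching lower bound, with no logarithmic gap, under a positivity condition satisfied by Gaussian and Matérn kernels on bounded sets.
- Theorem 3 bounds the error at extreme levels under an additional uniform tail condition. We do not claim that this last bound is optimal.

The main difficulty is that the unknown quantile curves may be rougher than the extremile, and without a density condition we have no rate for estimating them. We therefore control only their prediction loss, with weights adapted to the final regression.

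Section 2 fixes notation. Sections 3 and 4 define the estimators, and Section 5 states the results. Section 6 compares them with earlier work, and Section 7 concludes. All proofs are in the Supplementary Material at the end.

## 2. Preliminaries

### 2.1 Conditional Extremiles

Let $(x_i,y_i)$, $1\le i\le n$, be independent copies of $(x,y)\in\mathcal X\times\mathbb R$. Let $\rho$ be the law of $x$, and let $q_t(x)$ be the conditional $t$-quantile of $y$. For $\tau\in[1/2,1)$, put
$$m=m_\tau=\frac{\log(1/2)}{\log\tau}\ge1,\qquad J(t)=mt^{m-1},\qquad N=\frac nm\asymp n(1-\tau).$$
The conditional extremile is
$$\xi_\tau(x)=\int_0^1J(t)\,q_t(x)\,dt.$$
For continuous conditional laws this agrees with the least squares definition. Levels below $1/2$ are handled by changing the sign of $y$.

### 2.2 Reproducing Kernels

Let $K$ be a bounded kernel with RKHS $\mathcal H_K$, and write $K_x=K(x,\cdot)$. Define the operators
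$$T=\mathbb E(K_x\otimes K_x),\qquad \hat T=\frac1n\sum_{i=1}^nK_{x_i}\otimes K_{x_i}.$$
Their eigenvalues, in decreasing order and padded with zeros, are $\mu_j$ and $\hat\mu_j$. The corresponding eigenfunctions $\phi_j$ and $\hat\phi_j$ are orthonormal in $\mathcal H_K$.

For $s\in[0,1/2]$, let $\|f\|_{(s)}=\|T^sf\|_K$. This is the RKHS norm for $s=0$ and the $L^2(\rho)$ norm for $s=1/2$.

## 3. Estimation of Intermediate Conditional Extremiles

### 3.1 Problem Formulation

The estimator uses constants $R>0$, $\gamma\in(0,1)$ and $r\ge1/2$, whose roles are specified in Section 5. Put $a=r-1/2$ and $B_t=R\{t(1-t)\}^{-\gamma}$. For $z>0$, let
$$V(z)=\begin{cases}1,&\gamma<1/2,\\ \max\{1,\log(e/z)\},&\gamma=1/2,\\ \max\{1,z^{1-2\gamma}\},&\gamma>1/2,\end{cases}\qquad \Psi(z)=zV(z).$$
The function $V$ is nonincreasing. The function $\Psi$ is continuous and strictly increasing, with $\Psi(0+)=0$ and $\Psi(1)=1$.

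Let $\ell_t(u,y)=(1-t)u+(y-u)_+$. We use the identity of Rockafellar and Uryasev (2002),
$$\mathbb E\{\ell_t(q_t(x),y)\mid x\}=\int_t^1q_v(x)\,dv.\tag{3.1}$$

For an integer $L\ge3$, set $t_l=l/L$. Define $W(t)=J(t_l)$ on $[t_l,t_{l+1})$ for $1\le l\le L-2$, and $W=0$ on the first and last cells. Let $c_l$ be the jump of $W$ at $t_l$, so that $W(t)=\sum_{l=1}^{L-1}c_l\mathbf 1(t\ge t_l)$.

Let $G$ be a set of indices with $\hat\mu_j>0$, and let $S>0$. Call $(G,S,L)$ *admissible* if it depends only on the covariates and
$$\sum_{j\in G}\hat\mu_j^{-1}\le S,\qquad LS\le8n.$$
For such a triple, define
$$\psi_i=\sum_{j\in G}\frac{\hat\phi_j(x_i)}{\hat\mu_j}\hat\phi_j,\qquad 
\hat\xi_G=\frac1n\sum_{i=1}^n\psi_i\sum_{l=1}^{L-1}c_l\,\ell_{t_l}(\hat q_{il},y_i),\tag{3.2}$$
where the forecasts $\hat q_{il}$ are given in Section 3.2. Let $\hat P_G$ be the orthogonal projection onto the span of $\{\hat\phi_j:j\in G\}$. Then $n^{-1}\sum_i\psi_if(x_i)=\hat P_Gf$ for every $f\in\mathcal H_K$.

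We apply (3.2) to several blocks, each with its own grid. Put
$$\hat z_j=\frac1N\sum_{i\le j}\hat\mu_i^{-1},\qquad \theta=\frac{140\log(2n)}n,\qquad 
\hat d=\max\{j:\hat\mu_j>\theta,\ \Psi(\hat z_j)\le\hat\mu_j^{2a}\},$$
with $\max\emptyset=0$. For $k\ge0$, let
$$G_k=\{j\le\hat d:2^{k-1}<N\hat z_j\le2^k\},\qquad S_k=2^k,\qquad L_k=\lceil6n2^{-k}\rceil.$$
Since $\hat z_{\hat d}\le1$, a nonempty block has $2^k<2N$. Its triple is therefore admissible, and $L_k\ge3m$. The estimator is
$$\hat\xi_\tau=\sum_{k:\,G_k\ne\emptyset}\hat\xi_{G_k}.\tag{3.3}$$

### 3.2 Quantile Regression Process Approximation

Fix an admissible triple and a grid level $t=t_l$. Put $w_i=\|\psi_i\|_K$ and $\eta=B_t\{t(1-t)nS\}^{-1/2}$. Starting from $f_1=0$, compute for $i=1,\dots,n$
$$\begin{aligned}
\hat q_{il}&=f_i(x_i)+(t-\tfrac12)\eta w_i,\\
g_i&=\mathbf 1(y_i\le\hat q_{il})-t,\\
f_{i+1}&=\Pi_t(f_i-\eta w_ig_iK_{x_i}),
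\end{aligned}\tag{3.4}$$
where $\Pi_t$ is the projection onto $\{f:\|f\|_K\le B_t\}$.

This is online gradient descent (Zinkevich, 2003) with weights and an offset. The weights measure the influence of each observation on (3.2). The offset resembles the uneven margins of Li et al. (2002). It puts a factor $\sqrt{t(1-t)}$ into the regret, which is needed for the correct dependence on $\tau$.

**Remark 1.** The estimator depends on neither $\rho$ nor $s$. There are at most $\sum_kL_k\le16n$ runs of (3.4), each costing $O(n^2)$. The total cost is thus $O(n^3)$, the order of the eigendecomposition.

## 4. Estimation of Extreme Conditional Extremiles

### 4.1 Basic Assumptions and Properties

Extrapolation needs a tail model. Let $v_0\in(0,1/2]$, $c_0>0$ and $\gamma_0:\mathcal X\to(0,\gamma]$. Let $A:(0,v_0]\to(0,1]$ be nondecreasing, with $A(0+)=0$ and $A(v)/v$ nonincreasing. The tail condition is that, for all $x$ and $0<u\le v\le v_0$,
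$$q_{1-v_0}(x)\ge c_0,\qquad
\left|\log\frac{q_{1-u}(x)}{q_{1-v}(x)}-\gamma_0(x)\log\frac vu\right|\le A(v)\log\frac{ev}u.\tag{4.1}$$
This is a uniform version of the remainder bound given by second-order regular variation (de Haan and Ferreira, 2006). The tail index $\gamma_0(x)$ may vary with $x$. Condition (4.1) is used only in Theorem 3.

### 4.2 Estimation Procedure

Since $m_{\sqrt\tau}=2m_\tau$, two intermediate extremiles provide an estimate of the tail index. Following Weissman (1978), for $\tau'\ge\tau$ we set
$$\hat\gamma_0(x)=\log_2\frac{\hat\xi_{\sqrt\tau}(x)}{\hat\xi_\tau(x)},\qquad 
\tilde\xi_{\tau'}(x)=\Big(\frac{m_{\tau'}}{m_\tau}\Big)^{\hat\gamma_0(x)}\hat\xi_\tau(x).\tag{4.2}$$
If either intermediate estimate is nonpositive, set $\tilde\xi_{\tau'}(x)=1$.

## 5. Main Results

Write $M=Rm^\gamma$ for the scale of the extremile.

**Assumption 1.** The kernel is measurable, $\mathcal H_K$ is separable, and $\sup_xK(x,x)\le1$.

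**Assumption 2.** $\xi_\tau=T^{r-1/2}h$ for some $h\in\mathcal H_K$ with $\|h\|_K\le M$.

**Assumption 3.** For every $t\in(0,1)$, $q_t\in\mathcal H_K$ and $\|q_t\|_K\le R\{t(1-t)\}^{-\gamma}$.

The bound in Assumption 1 is a normalization. Assumption 2 is the source condition of Chen and Wang (2025), written in $\mathcal H_K$ and without their restriction $r\le1$. Their analysis also places the quantile curves in $\mathcal H_K$. Assumption 3 adds a growth bound, which Proposition 2 below does without.

For an example, let $y=f(x)+\sigma(x)\varepsilon$, where $f$ and $\sigma\ge0$ lie in the range of $T^a$. Suppose that $\varepsilon$ is independent of $x$ and $\mathbb P(|\varepsilon|>u)=O(u^{-1/\gamma})$. Then Assumptions 2 and 3 hold at all levels with a single $R$.

Unless stated otherwise, $C$ denotes a constant depending only on $\gamma$ and $r$. We first bound the error of one block, for arbitrary covariate values.

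**Proposition 1.** *Under Assumptions 1 and 3, for every admissible triple with $L\ge m$ and every $p\ge2$,*
$$\big\{\mathbb E\big(\|\hat\xi_G-\hat P_G\xi_\tau\|_K^p\mid x_1,\dots,x_n\big)\big\}^{1/p}\le CpM\sqrt{\Psi(m/L)}.$$

Let $z_j=N^{-1}\sum_{i\le j}\mu_i^{-1}$, with $z_0=0$ and $z_j=\infty$ if $\mu_j=0$. Our rate is
$$\mathcal R_s(N)=\inf_{0\le d\le\operatorname{rank}T}\Big\{\mu_{d+1}^{2r-1+2s}+\frac1N\sum_{j\le d}\mu_j^{2s-1}V(z_j)\Big\}.\tag{5.1}$$

**Theorem 1.** *Let $n\ge1$, $\tau\in[1/2,1)$ and $s\in[0,1/2]$. Suppose that Assumptions 1–3 hold with $r>1/2$. For every $\delta\in(0,1)$, with probability at least $1-\delta-n^{-3}$,*
$$\|\hat\xi_\tau-\xi_\tau\|_{(s)}\le CM\log(2/\delta)\sqrt{\mathcal R_s(N)}.$$
*Moreover,*
$$\mathbb E\|\hat\xi_\tau-\xi_\tau\|_{(s)}^2\le CM^2\{\mathcal R_s(N)+n^{-2}\}.$$
*For $r=1/2$ and $s>0$, both bounds hold with $\mathcal R_s(N)+\theta^{2s}$ in place of $\mathcal R_s(N)$.*

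For the lower bound, the model must contain a response with nondegenerate noise.

**Assumption 4.** There is $\sigma=T^ah_0$ with $\|h_0\|_K\le1$ and $\inf_x\sigma(x)\ge\sigma_0>0$.

This holds whenever $\inf K>0$: take $\sigma=T^k\mathbb EK_x$ for an integer $k\ge a$. It also holds if $T$ is injective and $\mathcal H_K$ contains the constants, since the range of $T^a$ is then dense.

**Theorem 2.** *Fix $K$ and $\rho$ satisfying Assumptions 1 and 4, with $r>1/2$. Let $\mathcal P$ be the set of laws with covariate marginal $\rho$ that satisfy Assumptions 2 and 3. For all $n\ge1$, $\tau\in[1/2,1)$ and $s\in[0,1/2]$,*
$$cM^2\mathcal R_s(N)\le\inf_{\check\xi}\sup_{P\in\mathcal P}\mathbb E_P\|\check\xi-\xi_\tau\|_{(s)}^2\le CM^2\mathcal R_s(N).$$
*The infimum is over all estimators, and the upper bound is attained by (3.3). The constants $c,C>0$ depend only on $\gamma$, $r$ and $\sigma_0$.*

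**Corollary 1.** *Let Assumption 1 hold and $r>1/2$.*

*(i) For every kernel,*
$$\mathcal R_s(N)\le\mathcal R_0(N)\le\inf_{\lambda>0}\big\{\lambda^{2a}+C\Psi(N^{-1}\lambda^{-2})\big\}.$$
*In particular, $\mathcal R_0(N)\le CN^{-(2r-1)/(2r+1)}$ if $\gamma<1/2$.*

*(ii) Suppose that $\mu_j\asymp j^{-\beta}$ with $\beta>1$, and put $\gamma^*=1-\beta s/(1+\beta)$. As $N\to\infty$,*
$$\mathcal R_s(N)\asymp\begin{cases}
N^{-2\beta(a+s)/(2r\beta+1)},&\gamma<1/2,\\
(N/\log N)^{-2\beta(a+s)/(2r\beta+1)},&\gamma=1/2,\\
N^{-2\beta(a+s)(1-\gamma)/\{a\beta+(1+\beta)(1-\gamma)\}},&1/2<\gamma<\gamma^*,\\
N^{-2(1-\gamma)}\log N,&\gamma=\gamma^*,\\
N^{-2(1-\gamma)},&\gamma>\gamma^*.
\end{cases}$$

The first line is the rate of mean regression with $N$ observations, so the unknown quantile process costs only a constant factor. The last line is the rate for the constant kernel. Thus, for $s>0$ and sufficiently heavy tails, the whole curve is estimated at the same rate as a single unconditional extremile.

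The next result assumes a finite second moment, as Chen and Wang (2025) do, and no growth bound on the quantile norms.

**Proposition 2.** *Let Assumption 1 hold. Suppose that $\xi_\tau=T^ah$ with $a>0$, that $\mathbb Ey^2<\infty$, and that $q_t\in\mathcal H_K$ for all $t$. Take $G=\{j:\hat\mu_j>\lambda\}$, $S=\lambda^{-2}$ and $3\le L\le8n\lambda^2$. Replace every $B_t$ in Section 3.2 by a positive number $B\ge\max_{1\le l<L}\|q_{t_l}\|_K$. Then*
$$\big(\mathbb E\|\hat\xi_G-\xi_\tau\|_K^2\big)^{1/2}\le C\Big\{\frac{mB+\|h\|_K}{\lambda\sqrt n}+m\sqrt{\frac{\mathbb Ey^2}{\lambda L}}+\lambda^a\|h\|_K\Big\}.$$

For fixed $\tau$, this bound tends to zero if $\lambda\to0$ and $\lambda L\to\infty$, with $L$ and $B$ growing sufficiently slowly.

We now turn to extreme levels.

**Theorem 3.** *Suppose that Assumptions 1 and 3 and condition (4.1) hold, and that Assumption 2 holds at $\tau$ and $\sqrt\tau$ with $r>1/2$. Let $m=m_\tau\ge1/v_0$ and $\delta\in(0,1)$, and put*
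$$H=\frac{Rm^\gamma}{\inf_xq_{1-1/m}(x)},\qquad \varepsilon_s=A(1/m)+H\log(2/\delta)\sqrt{\mathcal R_s(N)}.$$
*There are $c,C>0$, depending only on $\gamma$, $r$, $v_0$, $A(v_0)$ and $R/c_0$, with the following property. If $\varepsilon_0\le c$, then with probability at least $1-\delta-4n^{-3}$, simultaneously for all $\tau'\in[\tau,1)$,*
$$\Big\|\log\frac{\tilde\xi_{\tau'}}{\xi_{\tau'}}\Big\|_\infty\le C\varepsilon_0\log\frac{em_{\tau'}}m,\qquad
\Big\|\log\frac{\tilde\xi_{\tau'}}{\xi_{\tau'}}\Big\|_{L^2(\rho)}\le C\varepsilon_{1/2}\log\frac{em_{\tau'}}m.$$

The factor $H$ is bounded if $q_{1-v}(x)\gtrsim v^{-\gamma}$ uniformly, and it is always at most $Rm^\gamma/c_0$. Suppose that $A(v)=O(v^\varrho)$ for some $\varrho>0$ and that Assumption 2 holds at all levels. By Corollary 1(i), taking $m$ to be a small power of $n$ then makes $\varepsilon_0$ polynomially small for every bounded kernel.

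## 6. Comparisons and Discussion

### 6.1 Comparison with Existing Bounds

Theorem 1 of Chen and Wang (2025) contains, in our notation, a term of order
$$\frac{mM_n^\xi}{\lambda\sqrt n},\qquad\text{where } M_n^\xi\ge\Big(\frac2\delta\sum_{i=1}^n\sigma_i^2\Big)^{1/2}$$
and $\sigma_i^2$ are the error variances. If these are bounded below, the term is at least of order $m/(\lambda\sqrt\delta)$. Their approximation term is nondecreasing in $\lambda$, so for a nonzero extremile no choice of $\lambda$ makes the stated bound vanish. The same expression enters their Theorem 2.

Our Theorem 1 concerns a different estimator. For $\gamma<1/2$ it gives an RKHS error of order $MN^{-(2r-1)/(4r+2)}$ for every bounded kernel, and Theorem 2 identifies the optimal rate kernel by kernel. Theorem 3 carries this improvement to extreme levels. It measures relative error in the uniform and $L^2$ norms, because a ratio of two RKHS functions need not belong to the RKHS.

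For mean regression, the exponent in the first line of Corollary 1(ii) is due to Caponnetto and De Vito (2007) and Blanchard and Mücke (2018). The latter work covers the spectral cut-off method underlying (3.2). Mollenhauer et al. (2025) and Wang (2026) obtain the $L^2$ exponent for noise with finitely many moments. None of these results involves an unknown quantile process or a level tending to one. Truncating separately in different feature directions is an idea used in heavy-tailed bandits (Chowdhury and Gopalan, 2019).

### 6.2 Connection with Expected Shortfall

The surrogate response (3.1) is the basis of two-step expected shortfall regression (Barendse, 2020; He et al., 2023; Yu et al., 2025, 2026). Those analyses use regularity of the conditional density to make the quantile error a second-order term. Lemma 1 below uses a regret bound instead, with a martingale argument in the spirit of Cesa-Bianchi et al. (2004).

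The proof of Theorem 1 uses only that $J$ is a nondecreasing probability density bounded by $m$. The lower bound also uses $J(1-v)\ge m/2$ for $v\le1/(2m)$. Hence Theorems 1 and 2 hold as well for conditional expected shortfall, where $m=(1-\tau)^{-1}$ and $J(t)=m\mathbf 1(t\ge\tau)$.

## 7. Conclusion

Under Assumptions 1–4 with $r>1/2$, the minimax risk of conditional extremile estimation is of order $R^2m^{2\gamma}\mathcal R_s(n/m)$. We have not addressed adaptation to $(R,\gamma,r)$ or the optimality of extrapolation. The numerical constants in the estimator were chosen to simplify the proofs, and we have not studied its empirical performance.

## Supplementary Material

### S1. Useful Lemmas

Write $|\zeta|_p=(\mathbb E\|\zeta\|^p)^{1/p}$. We use two published inequalities.

**(P)** (Pinelis, 1994, Theorem 4.1.) Let $\zeta_i$ be martingale differences in a separable Hilbert space. Suppose that $\|\zeta_i\|\le b$ and $\sum_i\mathbb E(\|\zeta_i\|^2\mid\mathcal F_{i-1})\le v^2$. Then $|\sum_i\zeta_i|_p\le Cp(v+b)$ for $p\ge2$, with $C$ absolute.

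**(T)** (Tropp, 2015, Theorem 7.7.1.) Let $X_i$ be independent centred Hermitian matrices with $\|X_i\|\le b$ and $\sum_i\mathbb EX_i^2\preceq\Sigma$. For $u\ge\|\Sigma\|^{1/2}+b/3$,
$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge u\Big)\le\frac{8\operatorname{tr}\Sigma}{\|\Sigma\|}\exp\Big(-\frac{u^2/2}{\|\Sigma\|+bu/3}\Big).$$

We may write $y_i=q_{U_i}(x_i)$, where the $U_i$ are independent uniform variables, independent of the covariates. Assumption 1 gives $\|f\|_\infty\le\|f\|_K$, $\operatorname{tr}T\le1$ and $\operatorname{tr}\hat T\le1$. For an admissible triple,
$$w_i\le S,\qquad\sum_iw_i^2=n\sum_{j\in G}\hat\mu_j^{-1}\le nS.\tag{S.1}$$

**Lemma 1.** *Fix an admissible triple and $t=t_l$ with $\|q_t\|_K\le B_t$. Put $D_i=\ell_t(\hat q_{il},y_i)-\ell_t(q_t(x_i),y_i)$. Conditionally on the covariates, for $p\ge2$,*
$$\Big|\frac1n\sum_i\psi_iD_i\Big|_p\le CpB_t\sqrt{t(1-t)S/n}.$$

*Proof.* Put $\Lambda=\{t(1-t)nS\}^{1/2}$. Since $t(1-t)\ge1/(2L)$ and $LS\le8n$, we have $S\le4\Lambda$. Thus $\eta w_i\le4B_t$, and so $|\hat q_{il}-q_t(x_i)|\le4B_t$.

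Both possible values of $g_i$ satisfy $g_i^2=t(1-t)+(1-2t)g_i$. Since $\Pi_t$ is a contraction fixing $q_t$,
$$\begin{aligned}
\|f_{i+1}-q_t\|_K^2-\|f_i-q_t\|_K^2
&\le-2\eta w_ig_i\{f_i(x_i)-q_t(x_i)\}+\eta^2w_i^2g_i^2\\
&=-2\eta w_ig_i\{\hat q_{il}-q_t(x_i)\}+\eta^2w_i^2t(1-t).
\end{aligned}$$
The number $g_i$ is a subgradient of $\ell_t(\cdot,y_i)$ at $\hat q_{il}$, so $D_i\le g_i\{\hat q_{il}-q_t(x_i)\}$. Summing over $i$ gives, for every data sequence,
$$\sum_iw_iD_i\le\frac{B_t^2}{2\eta}+\frac{\eta\Lambda^2}2=B_t\Lambda.$$

Next, $\mathbf 1(U_i\le t)-t$ is a subgradient of $\ell_t(\cdot,y_i)$ at $q_t(x_i)$, even when the conditional law has atoms. Hence
$$D_i\ge X_i:=\{\mathbf 1(U_i\le t)-t\}\{\hat q_{il}-q_t(x_i)\}.$$
It follows that
$$\begin{aligned}
\Big\|\sum_i\psi_iD_i\Big\|_K&\le\Big\|\sum_i\psi_iX_i\Big\|_K+\sum_iw_i(D_i-X_i)\\
&\le\Big\|\sum_i\psi_iX_i\Big\|_K+\Big|\sum_iw_iX_i\Big|+B_t\Lambda.
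\end{aligned}$$
Given the covariates, $\hat q_{il}$ depends only on $U_1,\dots,U_{i-1}$. Both remaining sums are therefore martingales. By (S.1), (P) applies to each with $v=4B_t\Lambda$ and $b=4B_tS\le16B_t\Lambda$. ∎

From now on assume $a+s>0$. Write $\mathcal R=\mathcal R_s(N)$, and denote the sum in (5.1), with its factor $1/N$, by
$$\mathcal V(d)=\sum_{j\le d}\mu_j^{2s}(z_j-z_{j-1})V(z_j).$$

**Lemma 2.** *Let $\kappa\ge1$.*

*(i) For $0\le u<z$, $\int_u^zV\le C(z-u)V(z)$. In particular, $\sum_{j\le d}(z_j-z_{j-1})V(z_j)\le C\Psi(z_d)$.*

*(ii) If $\Psi(z_d)\le\kappa\mu_d^{2a}$, then $\mathcal V(d)\le C\kappa\mathcal R$.*

*(iii) If $\mu_j^{2a}\le\kappa\Psi(z_j)$, then $\mu_j^{2a+2s}\le\kappa\mathcal R$.*

*Proof.* Direct integration gives $\int_0^zV\le CzV(z)$. As $V$ is nonincreasing, its average over $(u,z)$ is at most its average over $(0,z)$, and the sum in (i) is at most $\int_0^{z_d}V$. This proves (i).

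For (ii), consider any $d'$ in (5.1). If $d'\ge d$, then $\mathcal V(d)\le\mathcal V(d')$. If $d'<d$, then (i) gives
$$\mathcal V(d)\le\mathcal V(d')+C\mu_{d'+1}^{2s}\Psi(z_d)\le\mathcal V(d')+C\kappa\mu_{d'+1}^{2a+2s}.$$
For (iii), if $d'<j$ then $\mu_{d'+1}\ge\mu_j$. If $d'\ge j$, then $\mathcal V(d')\ge\mu_j^{2s}\Psi(z_j)\ge\mu_j^{2a+2s}/\kappa$. ∎

**Lemma 3.** *The event*
$$\Omega=\{-(T+\theta)/4\preceq\hat T-T\preceq(T+\theta)/4\}$$
*has probability at least $1-n^{-3}$. On this event,*
$$|\hat\mu_j-\mu_j|\le(\mu_j+\theta)/4,\qquad\|f\|_{(s)}^2\le2\|(\hat T+\theta)^sf\|_K^2\tag{S.2}$$
*for all $j$ and all $f\in\mathcal H_K$.*

*Proof.* Put $v_i=(T+\theta)^{-1/2}K_{x_i}$ and $X_i=v_i\otimes v_i-\mathbb E(v_i\otimes v_i)$. Then $\|X_i\|\le1/\theta$ and $\mathbb EX_i^2\preceq\theta^{-1}T(T+\theta)^{-1}$. Raising the top eigenvalue of $T(T+\theta)^{-1}$ to one gives a variance bound $\Sigma$ with $\|\Sigma\|=n/\theta$ and $\operatorname{tr}\Sigma/\|\Sigma\|\le1+1/\theta\le2n$.

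Apply (T), with $u=n/4$, to the compressions onto the span of $\phi_1,\dots,\phi_k$. This is permitted because $n\theta\ge20$. Almost surely, each $K_{x_i}$ lies in the closure of the range of $T$. Letting $k$ increase therefore gives
$$\mathbb P(\Omega^c)\le16n\,e^{-n\theta/35}=n^{-3}.$$

The first part of (S.2) follows from the min–max principle. The second follows from $T\preceq2(\hat T+\theta)$ and the operator monotonicity of $u\mapsto u^{2s}$. ∎

### S2. Proof of Proposition 1

Condition on the covariates and put $z=m/L\le1$. Define
$$\xi^W(x)=\int_0^1W(t)q_t(x)\,dt,\qquad Y_i=\sum_lc_l\ell_{t_l}(q_{t_l}(x_i),y_i).$$
By (3.1), $\mathbb EY_i=\xi^W(x_i)$. With $D_{il}$ denoting the differences of Lemma 1 at level $t_l$,
$$\hat\xi_G-\hat P_G\xi_\tau=\frac1n\sum_i\psi_i(\xi^W-\xi_\tau)(x_i)+\frac1n\sum_i\psi_i(Y_i-\mathbb EY_i)+\sum_l\frac{c_l}n\sum_i\psi_iD_{il}.\tag{S.3}$$
We bound the three terms, using $z^{2-2\gamma}\le\Psi(z)$ and $S/n\le8/L$.

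*First term.* The suprema of $|J-W|$ over the $L$ cells sum to at most $2m$. The integral of $B_t$ over any cell is at most $CRL^{\gamma-1}$. By Assumption 3, $\xi^W$ and $\xi_\tau$ are Bochner integrals in $\mathcal H_K$. The first term thus equals $\hat P_G(\xi^W-\xi_\tau)$, and its norm is at most
$$CRmL^{\gamma-1}=CMz^{1-\gamma}\le CM\sqrt{\Psi(z)}.$$

*Second term.* As a function of $y_i$, $Y_i$ is continuous and piecewise linear. Its slope is $J(t_l)$ between $q_{t_l}(x_i)$ and $q_{t_{l+1}}(x_i)$ for $1\le l\le L-2$, and zero elsewhere. In particular, $Y_i$ is unchanged if $U_i$ is clipped to $[t_1,t_{L-1}]$.

Put $v=\min(U_i,1-U_i)$. Between $q_{1/2}(x_i)$ and $y_i$, the slope is at most $J(1-v)\le\min(m,1/v)$. So $Y_i$ differs from its value at $y_i=q_{1/2}(x_i)$ by at most
$$4R\min(m,1/v)\,(v\vee L^{-1})^{-\gamma}.$$
Hence $|Y_i-\mathbb EY_i|\le CRmL^\gamma$. Substituting $u=mv$ also gives
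$$\operatorname{Var}Y_i\le CmM^2\int_0^\infty\min(1,u^{-2})(u\vee z)^{-2\gamma}\,du\le CmM^2V(z).$$
By (P) and (S.1), the $p$-norm of the second term is at most
$$Cp\big\{M\sqrt{mV(z)S/n}+RmL^\gamma S/n\big\}\le CpM\sqrt{\Psi(z)}.$$

*Third term.* By Lemma 1, its $p$-norm is at most
$$CpRL^{-1/2}\sum_l|c_l|\{t_l(1-t_l)\}^{1/2-\gamma}.$$
It suffices to bound this sum by $Cm^{1/2+\gamma}\sqrt{V(z)}$.

If $\gamma\ge1/2$, then $\sum_l|c_l|\le2m$ gives the bound $CmL^{\gamma-1/2}=Cm^{1/2+\gamma}z^{1/2-\gamma}$, which suffices.

If $\gamma<1/2$, note that $c_1,\dots,c_{L-2}$ are nonnegative, with
$$\sum_{l\le L-2}c_l\le m,\qquad\sum_{l\le L-2}c_l(1-t_l)\le\int_0^1J=1.$$
By Hölder's inequality, these indices contribute at most $m^{1/2+\gamma}$. The index $L-1$ contributes at most $mL^{\gamma-1/2}\le m^{1/2+\gamma}$. ∎

### S3. Proof of Theorem 1

Put $\mathcal R^+=\mathcal R$ if $r>1/2$, and $\mathcal R^+=\mathcal R+\theta^{2s}$ if $r=1/2$. Let $\hat P=\hat P_{\{1,\dots,\hat d\}}$ and $\hat Q=I-\hat P$. Let $\hat{\mathcal V}$ be defined like $\mathcal V$, using the empirical eigenvalues. We decompose
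$$\hat\xi_\tau-\xi_\tau=(\hat\xi_\tau-\hat P\xi_\tau)-\hat Q\xi_\tau.$$

*Step 1: the cut-off.* On $\Omega$, (S.2) shows that $\mu_j>2\theta$ implies $\hat\mu_j>\theta$. It also shows that $\hat\mu_j>\theta$ implies $1/2\le\hat\mu_j/\mu_j\le2$. Define the deterministic indices
$$d^-=\max\{j:\mu_j>2\theta,\ 4^r\Psi(z_j)\le\mu_j^{2a}\},\qquad d^+=\max\{j:\Psi(z_j)\le4^r\mu_j^{2a}\}.$$
Since $\Psi(2z)\le2\Psi(z)$, we have $d^-\le\hat d\le d^+$ on $\Omega$. Since $V(z/2)\le2V(z)$, Lemma 2(ii) gives
$$\hat{\mathcal V}(\hat d)\le4\mathcal V(d^+)\le C\mathcal R\quad\text{on }\Omega.\tag{S.4}$$

Put $b=\mu_{d^-+1}$. We claim that
$$b^{2a+2s}\le C\mathcal R^+.\tag{S.5}$$
If $b>2\theta$, this follows from the maximality of $d^-$ and Lemma 2(iii). If $b=0$, or if $b\le2\theta$ and $r=1/2$, it is immediate. If $0<b\le2\theta$ and $r>1/2$, then $nb^{2r}\le C$. Thus $b^{2a}\le C/(nb)\le C\Psi(z_{d^-+1})$, and Lemma 2(iii) applies again.

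*Step 2: the retained directions.* Condition on covariates in $\Omega$. For each nonempty block, let $j_k=\min G_k$ and $e_k=\hat\xi_{G_k}-\hat P_{G_k}\xi_\tau$. The $e_k$ lie in orthogonal invariant subspaces of $\hat T$ with eigenvalues above $\theta$. By (S.2),
$$\|\hat\xi_\tau-\hat P\xi_\tau\|_{(s)}^2\le4\sum_k\hat\mu_{j_k}^{2s}\|e_k\|_K^2.$$
We have $m/L_k\le2^{k-1}/N$. By Proposition 1 and Minkowski's inequality, the $(p/2)$-norm of the right side is at most
$$Cp^2M^2\sum_k\hat\mu_{j_k}^{2s}\Psi(2^{k-1}/N).$$
The intervals $I_k=(2^{k-2}/N,2^{k-1}/N]$ are disjoint, and $I_k\subset(0,\hat z_{j_k})$. Also, $\Psi(2^{k-1}/N)\le2\int_{I_k}V$. By Lemma 2(i) and (S.4),
$$\sum_k\hat\mu_{j_k}^{2s}\Psi(2^{k-1}/N)\le2\sum_{j\le\hat d}\hat\mu_j^{2s}\int_{\hat z_{j-1}}^{\hat z_j}V\le C\hat{\mathcal V}(\hat d)\le C\mathcal R.$$

*Step 3: bias from large eigenvalues.* Let $\mathcal J=\{j:\mu_j>4b\}\subset\{1,\dots,d^-\}$. Write $\xi_\tau=\xi'+\xi''$, where $\xi'$ is the projection onto the span of $\{\phi_j:j\in\mathcal J\}$. On $\Omega$, for $j\in\mathcal J$,
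$$\hat\mu_{\hat d+1}\le\hat\mu_{d^-+1}\le(5b+\theta)/4\le\mu_j/2,\qquad\theta\le\mu_j/2.$$
The standard perturbation identity $(\mu_j-\hat T)\hat Q\phi_j=\hat Q(T-\hat T)\phi_j$ then gives
$$\|\hat Q\phi_j\|_K\le2\mu_j^{-1}\|(\hat T-T)\phi_j\|_K.\tag{S.6}$$
By (S.2), $\|\hat Q\phi_j\|_{(s)}\le\sqrt2\,\mu_j^s\|\hat Q\phi_j\|_K$. Since $\|\xi'\|_K\le M$, the Cauchy–Schwarz inequality yields
$$\|\hat Q\xi'\|_{(s)}\le CM\,\Xi,\qquad\Xi^2=\sum_{j\in\mathcal J}\mu_j^{2s-2}\|(\hat T-T)\phi_j\|_K^2.$$

Here $\Xi$ is the norm of the centred sample mean of the vectors $\zeta_i=(\mu_j^{s-1}\phi_j(x_i)K_{x_i})_{j\in\mathcal J}$. They satisfy
$$\mathbb E\|\zeta_i\|^2\le\sum_{j\in\mathcal J}\mu_j^{2s-1}\le N\mathcal V(d^-)\le Cn\mathcal R.$$
Moreover, $\sum_j\phi_j(x)^2\le1$ and $\mu_j\ge1/n$ on $\mathcal J$, so
$$\|\zeta_i\|^2\le\max_{j\in\mathcal J}\mu_j^{2s-2}\le n\sum_{j\in\mathcal J}\mu_j^{2s-1}\le Cn^2\mathcal R.$$
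Hence (P) gives $|\Xi|_p\le Cp\sqrt{\mathcal R}$.

*Step 4: bias from small eigenvalues.* Assumption 2 gives $\|T^u\xi''\|_K\le M(4b)^{a+u}$ for $u\ge0$, with $0^0=1$. By (S.5), $\|\xi''\|_{(s)}^2\le CM^2\mathcal R^+$. Since $\hat Q\xi''=\xi''-\hat P\xi''$, it remains to bound $\hat P\xi''$ when $\hat d\ge1$.

Put $\bar b=b\vee\hat\mu_{\hat d}$. For $j\le\hat d$, either $\hat\mu_j\le b$ or $\hat\mu_j\ge\bar b$. In both cases $\hat\mu_j^{2s}\le b^{2s}+\bar b^{2s-1}\hat\mu_j$. On $\Omega$, therefore,
$$\|\hat P\xi''\|_{(s)}^2\le4b^{2s}\|\xi''\|_K^2+4\bar b^{2s-1}\frac1n\sum_i\xi''(x_i)^2.$$
The summands lie in $[0,M^2]$. They have mean at most $CM^2b^{2a+1}$ and variance at most $CM^4b^{2a+1}$. By (P), their average has $p$-norm at most $CpM^2(b^{2a+1}+1/n)$. On $\Omega$,
$$\bar b^{2s-1}(b^{2a+1}+1/n)\le b^{2a+2s}+\hat{\mathcal V}(\hat d)\le C\mathcal R^+.$$
So $\mathbf 1_\Omega\|\hat P\xi''\|_{(s)}^2$ has $p$-norm at most $CpM^2\mathcal R^+$.

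*Step 5: conclusion.* Steps 2–4 give
$$\big|\mathbf 1_\Omega\|\hat\xi_\tau-\xi_\tau\|_{(s)}\big|_p\le CpM\sqrt{\mathcal R^+},\qquad p\ge2.$$
Markov's inequality with $p=\max\{2,\log(1/\delta)\}$, together with Lemma 3, proves the probability bound.

For any covariate values there are at most $n$ blocks. Proposition 1 thus bounds the conditional mean of $\|\hat\xi_\tau-\xi_\tau\|_K^2$ by $CnM^2$. The event $\Omega^c$ therefore contributes at most $CM^2n^{-2}$ to the risk, which proves the bound in expectation. ∎

### S4. Proof of Theorem 2

Constants may now depend on $\sigma_0$. Assumption 4 gives $\mu_1\ge\sigma_0^2$, so $\mathcal R\ge\min(\mu_1^{2a+2s},1/N)\ge c/n$. The upper bound then follows from Theorem 1. For the lower bound we use Assouad's method (see Tsybakov, 2009), perturbing the quantile function over a different range of levels in each eigendirection.

*Step 1: the directions.* Let
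$$d=\max\{j:\Psi(z_j)\le\mu_j^{2a}\}.\tag{S.7}$$
Set $u_j=z_j$ for $j\le d$, and $u_{d+1}=\max\{z_d,\Psi^{-1}(\mu_{d+1}^{2a})\}$. Sums below run over $1\le j\le d+1$, with the last index omitted if $\mu_{d+1}=0$.

Then $0<u_j\le1$, and $\Delta_j=u_j-u_{j-1}$ lies in $[0,1/(N\mu_j)]$. By the monotonicity of $V$,
$$\sum_j\mu_j^{2s}\Delta_jV(u_j)\ge\max\{\mathcal V(d),\mu_{d+1}^{2a+2s}\}\ge\mathcal R/2.\tag{S.8}$$
We also have
$$\sum_j\mu_j^{-2a}\Delta_jV(u_j)\le C.\tag{S.9}$$
Indeed, the terms with $j\le d$ sum to at most $C\mu_d^{-2a}\Psi(z_d)\le C$ by Lemma 2(i). The last term is at most one, since it vanishes unless $\Psi(u_{d+1})=\mu_{d+1}^{2a}$.

*Step 2: the perturbations.* Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to zero on $(-\infty,1]$ and to one on $[2,\infty)$. Define
$$\varphi_j(z)=\{\Delta_j/V(u_j)\}^{1/2}z^{-\gamma}\chi(16z/u_j)\{1-\chi(4z)\}.$$
Both cut-off factors equal one on $[u_j/8,1/4]$, and
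$$\int_{u_j/8}^{1/4}z^{-2\gamma}dz\asymp\int_{u_j/16}^{1/2}z^{-2\gamma}dz\asymp V(u_j).\tag{S.10}$$
Let $\mathsf D$ be the operator $f(z)\mapsto zf'(z)$, which commutes with rescaling of the argument. For $k=0,1,2$,
$$|\mathsf D^k\varphi_j(z)|^2\le C\Delta_jV(u_j)^{-1}z^{-2\gamma}\mathbf 1(u_j/16\le z\le1/2).\tag{S.11}$$
The $\Delta_j$ with $u_j\le16z$ sum to at most $16z$. For these indices, $V(u_j)\ge V(16z)\ge V(z)/16$. Hence
$$\sum_j|\mathsf D^k\varphi_j(z)|^2\le C\,\frac{z^{1-2\gamma}}{V(z)}\mathbf 1(z\le1/2)\le C.\tag{S.12}$$

For $\omega_j\in[-1,1]$ and small constants $c_1,\epsilon>0$, set
$$q^\omega_{1-v}(x)=c_1Rv^{-\gamma}\{\sigma(x)+\epsilon F_x(v)\},\qquad F_x(v)=\sum_j\omega_j\varphi_j(mv)\phi_j(x).$$
By (S.12), $|\mathsf D^kF_x|\le C$ for $k\le2$. Moreover,
$$-v\,\partial_vq^\omega_{1-v}(x)=c_1Rv^{-\gamma}\Theta_x(v),\qquad\Theta_x=\gamma\sigma(x)+\epsilon(\gamma F_x-\mathsf DF_x).$$
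For small $\epsilon$, we have $\Theta_x\ge\gamma\sigma_0/2$ and $|\mathsf D\Theta_x|\le1$. Thus $q^\omega_t(x)$ is a strictly increasing quantile function. Its law has a smooth positive density on $(c_1R\sigma(x),\infty)$, an interval that does not depend on $\omega$. Let $P_\omega$ be the resulting law of $(x,y)$.

*Step 3: membership in $\mathcal P$.* By (S.12), Assumption 3 holds for small $c_1$. The extremile is
$$\xi^\omega_\tau=c_1R\Big(\alpha_0\sigma+\epsilon\sum_j\omega_j\alpha_j\phi_j\Big),$$
where
$$\alpha_0=\int_0^1J(1-v)v^{-\gamma}dv,\qquad\alpha_j=\int_0^1J(1-v)v^{-\gamma}\varphi_j(mv)\,dv.$$
Splitting the first integral at $1/m$ gives $\alpha_0\le Cm^\gamma$. For $v\le1/(2m)$ we have $m/2\le J(1-v)\le m$, so (S.10) gives
$$\alpha_j^2\asymp m^{2\gamma}\Delta_jV(u_j).$$
By (S.9) and Assumption 4, Assumption 2 holds for small $c_1$.

*Step 4: testing.* Let $\bar F_\omega$ be the conditional survival function at $x$. Differentiating $\bar F_\omega(q^\omega_{1-v}(x))=v$ in $\omega_j$ gives
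$$\partial_{\omega_j}\bar F_\omega(y)=\epsilon\phi_j(x)\frac{v\varphi_j(mv)}{\Theta_x(v)},\qquad v=\bar F_\omega(y).$$
Differentiating in $y$ shows that the score for $\omega_j$ is the $v$-derivative of the right side. Its absolute value is at most
$$C\epsilon|\phi_j(x)|\big\{|\varphi_j(mv)|+|\mathsf D\varphi_j(mv)|\big\}.$$
Under $P_\omega$, $v$ is uniform and independent of $x$, and $\mathbb E\phi_j(x)^2=\mu_j$. By (S.10) and (S.11), the Fisher information is at most
$$C\epsilon^2\mu_j\Delta_j/m\le C\epsilon^2/n,$$
uniformly in $\omega$.

Integrate the derivative of the root density over $\omega_j\in[-1,1]$. This shows that neighbouring vertices of the cube have squared Hellinger distance at most $C\epsilon^2/n$. For small $\epsilon$, their $n$-fold products are then within $1/2$ in total variation.

For two laws within $1/2$ in total variation, the mean squared errors of any estimator of a scalar parameter sum to at least one quarter of the squared parameter difference. Apply this to $\langle\xi^\omega_\tau,\phi_j\rangle_K$, multiply by $\mu_j^{2s}$, sum over $j$, and average over the vertices. By (S.8),
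$$\sup_\omega\mathbb E_\omega\|\check\xi-\xi^\omega_\tau\|_{(s)}^2\ge cR^2\sum_j\mu_j^{2s}\alpha_j^2\ge cM^2\mathcal R.\qquad∎$$

### S5. Proofs of Corollary 1 and Proposition 2

*Proof of Corollary 1.* For (i), the first inequality holds because $\mu_j\le1$. For the second, let $d$ be the number of eigenvalues above $\lambda$. Then $d\le1/\lambda$ and $z_d\le N^{-1}\lambda^{-2}$, so Lemma 2(i) applies. If $\gamma<1/2$, take $\lambda=N^{-1/(2r+1)}$.

For (ii), let $d$ be as in (S.7). Lemma 2(ii), and the inequalities $\mu_{d+1}^{2a+2s}\le\mu_{d+1}^{2s}\Psi(z_{d+1})\le\mathcal V(d+1)$, give
$$c\mathcal V(d)\le\mathcal R\le2\mathcal V(d+1).$$
Here $z_j\asymp j^{1+\beta}/N$ and $\Psi(d^{1+\beta}/N)\asymp d^{-2a\beta}$. In particular, $\log d\asymp\log(1/z_d)\asymp\log N$.

For $\gamma\le1/2$, summation gives $\mathcal V(d)\asymp\mu_d^{2s}\Psi(z_d)\asymp d^{-2\beta(a+s)}$. We have $d^{2r\beta+1}\asymp N$ if $\gamma<1/2$, and $d^{2r\beta+1}\asymp N/\log N$ if $\gamma=1/2$.

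For $\gamma>1/2$,
$$d\asymp N^{(1-\gamma)/\{a\beta+(1+\beta)(1-\gamma)\}},\qquad\mathcal V(d)\asymp N^{-2(1-\gamma)}\sum_{j\le d}j^{2(1+\beta)(\gamma^*-\gamma)-1}.$$
The last three cases follow according to the sign of $\gamma^*-\gamma$. In every case $\mathcal V(d+1)\asymp\mathcal V(d)$. ∎

*Proof of Proposition 2.* The triple is admissible because $|G|\le1/\lambda$, and (S.3) still holds.

The functions $\hat\mu_j^{-1/2}\hat\phi_j$ are orthonormal in the empirical $L^2$ norm. By Bessel's inequality, the first term of (S.3) has mean square at most
$$\lambda^{-1}\mathbb E(\xi^W-\xi_\tau)^2(x)\le\lambda^{-1}\mathbb Ey^2\int_0^1(J-W)^2\le\frac{2m^2\mathbb Ey^2}{\lambda L}.$$
Given the covariates, each $Y_i$ ranges over an interval of length at most $2mB$. Together with (S.1), Lemma 1 and $\sum_l|c_l|\le2m$, this bounds the root mean square of the other two terms by $CmB/(\lambda\sqrt n)$.

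Finally, (S.6) holds with $\hat Q=I-\hat P_G$ whenever $\mu_j>2\lambda$, and $\mathbb E\|(\hat T-T)\phi_j\|_K^2\le\mu_j/n$. Splitting $\xi_\tau$ at the eigenvalue $2\lambda$ gives
$$\mathbb E\|\hat Q\xi_\tau\|_K^2\le C\|h\|_K^2\Big(\lambda^{2a}+\frac1n\sum_{\mu_j>2\lambda}\mu_j^{-1}\Big)\le C\|h\|_K^2\Big(\lambda^{2a}+\frac1{n\lambda^2}\Big).\qquad∎$$

### S6. Proof of Theorem 3

Fix $x$, and write $g=\gamma_0(x)$ and $\alpha=A(1/m)$. All bounds below are uniform in $x$. Since $A(v)/v$ is nonincreasing, $1/m\le C\alpha$. We may assume $\alpha\le(1-\gamma)/2$.

For $0<z\le mv_0$, write $q_{1-z/m}/q_{1-1/m}=z^{-g}e^{\Delta(z)}$. By (4.1),
$$|\Delta(z)|\le\begin{cases}\alpha\log(e/z),&z\le1,\\ \min(1,\alpha z)\log(ez),&z\ge1.\end{cases}$$
By Assumption 3, the levels $t<1-v_0$ contribute at most $CRm(1-v_0)^{m-1}$ in absolute value to $\xi_\tau$. Since $q_{1-1/m}\ge c_0$,
$$\frac{\xi_\tau}{q_{1-1/m}}=\int_0^{mv_0}(1-z/m)^{m-1}z^{-g}e^{\Delta(z)}\,dz+O(1/m).$$

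We have $|e^\Delta-1|\le|\Delta|e^{|\Delta|}$, $(1-z/m)^{m-1}\le e^{-z/2}$ and $g+\alpha\le(1+\gamma)/2<1$. Replacing $e^\Delta$ by one therefore changes the integral by $O(\alpha)$. Extending it to $(0,m)$ changes it by $O(1/m)$, and gives the beta integral
$$\frac{m^{1-g}\Gamma(1-g)\Gamma(m)}{\Gamma(m+1-g)}=\Gamma(1-g)+O(1/m).$$
Thus $\xi_\tau/q_{1-1/m}=\Gamma(1-g)+O(\alpha)$, a quantitative form of the limit in Daouia et al. (2019).

The same estimate holds at every $\tau'\ge\tau$, because $A$ is nondecreasing. Since $\Gamma(1-g)\ge1$, for small $c$ we obtain $\xi_{\tau'}\ge q_{1-1/m}/2$. A further use of (4.1) gives
$$\Big|\log\frac{\xi_{\tau'}}{\xi_\tau}-g\log\frac{m_{\tau'}}m\Big|\le C\alpha\log\frac{em_{\tau'}}m.\tag{S.13}$$

Apply Theorem 1, with $\delta/4$, at the levels $\tau$ and $\sqrt\tau$ and for $s=0$ and $s=1/2$. Note that $\mathcal R_s(N/2)\le2\mathcal R_s(N)$. For small $c$, on the resulting event both estimates have uniform relative error at most $1/2$. The function
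$$e(x)=\Big|\log\frac{\hat\xi_\tau(x)}{\xi_\tau(x)}\Big|+\Big|\log\frac{\hat\xi_{\sqrt\tau}(x)}{\xi_{\sqrt\tau}(x)}\Big|$$
then satisfies $\|e\|_\infty\le C\varepsilon_0$ and $\|e\|_{L^2(\rho)}\le C\varepsilon_{1/2}$.

By (S.13) at $\tau'=\sqrt\tau$, we have $|\hat\gamma_0(x)-\gamma_0(x)|\le C\{e(x)+\alpha\}$. Combining this with (4.2) and (S.13) gives, for all $\tau'\ge\tau$,
$$\Big|\log\frac{\tilde\xi_{\tau'}(x)}{\xi_{\tau'}(x)}\Big|\le C\{e(x)+\alpha\}\Big(1+\log\frac{m_{\tau'}}m\Big).$$
Taking the two norms completes the proof. ∎

## References

Acerbi, C. (2002). Spectral measures of risk: A coherent representation of subjective risk aversion. *Journal of Banking & Finance*, 26:1505–1518.

Barendse, S. (2020). Efficiently weighted estimation of tail and interquantile expectations. Working paper.

Blanchard, G. and Mücke, N. (2018). Optimal rates for regularization of statistical inverse learning problems. *Foundations of Computational Mathematics*, 18:971–1013.

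Caponnetto, A. and De Vito, E. (2007). Optimal rates for the regularized least-squares algorithm. *Foundations of Computational Mathematics*, 7:331–368.

Cesa-Bianchi, N., Conconi, A., and Gentile, C. (2004). On the generalization ability of on-line learning algorithms. *IEEE Transactions on Information Theory*, 50:2050–2057.

Chen, F. and Wang, C. (2025). Estimation of conditional extremiles in reproducing kernel Hilbert spaces with application to large commercial banks data. *Statistica Sinica*, Preprint SS-2025-0294. doi:10.5705/ss.202025.0294.

Chowdhury, S. R. and Gopalan, A. (2019). Bayesian optimization under heavy-tailed payoffs. *Advances in Neural Information Processing Systems*, 32.

Daouia, A., Gijbels, I., and Stupfler, G. (2019). Extremiles: A new perspective on asymmetric least squares. *Journal of the American Statistical Association*, 114:1366–1381.

Daouia, A., Gijbels, I., and Stupfler, G. (2022). Extremile regression. *Journal of the American Statistical Association*, 117:1579–1586.

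de Haan, L. and Ferreira, A. (2006). *Extreme Value Theory: An Introduction*. Springer.

Escanciano, J. C. and Gazzei, G. (2026). Debiasing functionals of conditional distributions. arXiv:2610.38529.

He, X., Tan, K. M., and Zhou, W.-X. (2023). Robust estimation and inference for expected shortfall regression with many regressors. *Journal of the Royal Statistical Society: Series B*, 85:1223–1246.

Li, Y., Zaragoza, H., Herbrich, R., Shawe-Taylor, J., and Kandola, J. (2002). The perceptron algorithm with uneven margins. In *International Conference on Machine Learning*, 379–386.

Mollenhauer, M., Mücke, N., Meunier, D., and Gretton, A. (2025). Regularized least squares learning with heavy-tailed noise is minimax optimal. arXiv:2505.14214.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22:1679–1706.

Rockafellar, R. T. and Uryasev, S. (2002). Conditional value-at-risk for general loss distributions. *Journal of Banking & Finance*, 26:1443–1471.

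Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8:1–230.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wang, C. (2026). On the optimality of random features under general conditions: Misspecified cases and robust learning. arXiv:2610.18333.

Weissman, I. (1978). Estimation of parameters and large quantiles based on the k largest observations. *Journal of the American Statistical Association*, 73:812–815.

Yu, M., Tan, K. M., Wang, H. J., and Zhou, W.-X. (2026). Deep neural expected shortfall regression with tail-robustness. *Journal of Machine Learning Research*, 27(164):1–98.

Yu, M., Wang, Y., Xie, S., Tan, K. M., and Zhou, W.-X. (2025). Estimation and inference for nonparametric expected shortfall regression over RKHS. *Journal of the American Statistical Association*. doi:10.1080/01621459.2024.2441657.

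Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. In *International Conference on Machine Learning*, 928–936.
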